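\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\U}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rs}{\mathcal{R}^*}
\newcommand{\po}{\pi_{\mathrm{out}}}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\E}{\mathbb{E}}

\title{Trimmed Planning: Model-Based Offline Reinforcement Learning\\ with Near-Minimax Regret for Each Learned Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In model-based offline reinforcement learning (RL), a planner receives a learned model, a bound on its total variation error, and a set of unknown state-action pairs. The MOReL theorem of Kidambi et al.\ bounds the resulting sub-optimality by a model-error term plus a hitting-time term. That bound and its later refinements are tight only on the hardest inputs. We present \emph{trimmed planning}, a variant of value iteration for which the model-error term is at most a constant times the minimax regret \emph{of the given input}. The constant is universal whenever the MOReL bound is non-vacuous. In particular, it does not depend on the horizon or on the numbers of states and actions. For MOReL and for robust planning, the same ratio is unbounded. Our policy also attains the exact worst-case value of the model-error term, which is smaller than the bound given by the tight simulation lemma. Finally, we determine the exact worst-case trade-off between model error and hitting time.
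\end{abstract}

\section{Introduction}\label{sec:intro}

Offline RL seeks a good policy from logged experience, with no further access to the environment. A model-based method first fits the dynamics and assesses where the fit can be trusted. It then has to commit to one policy, although many environments remain compatible with what it has learned.

Kidambi, Rajeswaran, Netrapalli and Joachims~\cite{morel} proposed MOReL for this purpose. It sends unknown state-action pairs to a worst-reward absorbing state and uses the learned model elsewhere. Scale returns to $[0,1]$, let $\alpha$ bound the total variation error on known pairs, and put $x=2\gamma\alpha/(1-\gamma)$. With exact planning and a known initial distribution, their main theorem gives
\begin{equation}\label{eq:old}
J(\pi)-J(\po)\le x+\eta^\pi\qquad\text{for every policy }\pi,
\end{equation}
where $\eta^\pi$ is the discounted probability that $\pi$ reaches an unknown pair.

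A term of order $x$ is unavoidable for some learned models. For others it is far too large, because one action is clearly best or because the competing policies share the same uncertainty. The natural target is therefore the \emph{minimax regret of the input}, $\Rs$. This is the least sub-optimality that a policy can guarantee over the environments compatible with this particular model. We ask whether an efficient planner can replace $x$ by $O(\Rs)$.

{\bf Our Contributions:} We show that it can. Our planner keeps MOReL's treatment of unknown pairs and changes the Bellman backup on known pairs.
\begin{itemize}[leftmargin=*]
\item For every finite input with $x\le1$, which covers every case in which \eqref{eq:old} is informative, its output satisfies
\begin{equation}\label{eq:new}
J(\pi)-J(\po)\le\min\Big\{\frac{x}{1+x},\ C'\,\Rs\Big\}+\gamma\,\eta^\pi\qquad\text{for every policy }\pi,
\end{equation}
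with a universal constant $C'$ (Corollary~\ref{cor:subopt} and Theorem~\ref{thm:main}). The bound by $\Rs$ is our main result. It extends to arbitrary pair-dependent error bounds, provided some state has a guaranteed value comparable to the largest possible value.
\item The constant we prove is large. Up to an additive $2x^2$, however, the ratio is at most $3+4x$, even against randomized algorithms with history-dependent policies (Lemma~\ref{lem:three}).
\item The term $x/(1+x)$ is exactly optimal in the worst case. We also obtain the exact joint dependence on $x$ and $\eta^\pi$ (Proposition~\ref{prop:lower}).
\item A new planner is needed. MOReL and robust planning can lose almost $x/(2+x)$ on inputs whose minimax regret is arbitrarily small (Proposition~\ref{prop:sep}).
\end{itemize}

\section{Related Work}\label{sec:related}

Three lines of work bear on our results. The first concerns {\bf simulation lemmas}~\cite{ks}, on which the analysis in~\cite{morel} rests. Lobel and Parr~\cite{lp} proved the tight version: evaluation in the learned model errs by at most $x/(2+x)$, so planning in it loses at most $2x/(2+x)$. Robust dynamic programming~\cite{iyengar,nilim} maximizes the worst-case value instead. When there are no unknown pairs, the result of~\cite{lp} at radius $2\alpha$ already gives the bound $x/(1+x)$ for the robust policy. We show that this bound holds for a whole family of backups, and we add the sharp dependence on the hitting time.

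The second is {\bf pessimism in offline RL}. Penalty methods~\cite{mopo}, optimal tabular sample complexities~\cite{rashid,li}, variance-dependent bounds~\cite{yin} and guarantees for general model classes~\cite{us} control sub-optimality by the uncertainty along a comparator policy. They do not compare it with the best guarantee available for the confidence set at hand. Jiang and Xie~\cite{jx} illustrate that maximizing a lower bound and minimizing regret lead to different policies. Xiao et al.~\cite{xiao} rule out optimality for every \emph{true environment} in batch bandits. Our benchmark instead fixes the \emph{planner's input}, so there is no conflict. We take the error bounds as given and claim no new statistical rate.

The third is {\bf minimax regret planning}~\cite{xm}. Methods for uncertain transitions~\cite{ahmed,rigter,lutz} work with an explicit list of MDPs. The recursion of Rigter et al.~\cite{rigter} is stated to be exact for independent uncertainties, but it begins by solving every listed MDP. In our setting, even the list of extreme points can be exponentially long. Petrik et al.~\cite{petrik} study regret against a baseline over the same sets as ours, prove NP-hardness, and give a heuristic. We know of no earlier efficient constant-factor approximation of minimax regret for these sets.

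The closest idea comes from linear objectives, where optimizing at a central scenario approximates minimax regret~\cite{kz,conde10,conde12}. We borrow the device of reflecting a scenario through the center, and Lemma~\ref{lem:three} is a linearized use of it. Returns are not linear in the transitions, and Theorem~\ref{thm:main} must handle this with no additive error. Our backup is a two-sided relative of the robust total variation backup and of the quantile clipping of Zurek et al.~\cite{zurek}.

\section{Problem Formulation}\label{sec:formulation}

A {\bf Markov Decision Process (MDP)} has states $S$, actions $A$, a known reward $r$, a kernel $P$, an initial distribution $\rho$ and a discount $\gamma\in(0,1)$. We take $r\in[0,1-\gamma]$, so values lie in $[0,1]$. For rewards in $[-R_{\max},R_{\max}]$, as in~\cite{morel}, multiply every value difference by $2R_{\max}/(1-\gamma)$. We adjoin an absorbing HALT state $\bot$ with reward $0$. Environments may move to $\bot$, but need not.

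As in~\cite{morel}, policies are stationary and may be randomized. We write $V^\pi_P$ and $V^*_P$ for value functions, $pV=\int V\,dp$, and $V(\rho)=\rho V$. The return and the regret of $\pi$ are
\[
J_\rho(\pi,P)=V^\pi_P(\rho),\qquad \Reg_\rho(\pi,P)=V^*_P(\rho)-V^\pi_P(\rho).
\]

In {\bf model-based offline RL}, the dataset is summarized by an \emph{input}: a model $\hat P$, a set $\U\subseteq S\times A$ of unknown pairs, and radii $\alpha(s,a)\in[0,1]$. An environment $P$ is \emph{compatible} with the input if
\[
D_{TV}\big(P(\cdot|s,a),\hat P(\cdot|s,a)\big)\le\alpha(s,a)\qquad\text{for all }(s,a)\notin\U.
\]
The unknown state-action detector of~\cite{morel} is the case of a constant radius. Let $\am$ be the supremum of the radii of known pairs, and set
\[
x=\frac{2\gamma\am}{1-\gamma},\qquad \beta=\min\Big\{\gamma,\frac{x}{1+x}\Big\}.
\]
Theorem~\ref{thm:value} and Corollary~\ref{cor:subopt} allow general measurable spaces. Elsewhere $S$ and $A$ are finite and $r\not\equiv0$.

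\section{Algorithmic Framework}\label{sec:framework}

Algorithm~\ref{alg} solves two fixed-point equations. Its components are described below.

\begin{algorithm}[h]
\caption{Trimmed planning}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Require} Model $\hat P$, unknown set $\U$, radii $\alpha(\cdot,\cdot)$.
\STATE Redirect every pair in $\U$ to $\bot$.
\STATE Compute the trimmed value $W_0$ at level $0$ (Definition~\ref{def:trim} and \eqref{eq:bellman}).
\STATE Set $m=\frac12\max_sW_0(s)$ and compute the trimmed value $W_m$.
\STATE {\bf Return} $\po(s)\in\arg\max_a\{r(s,a)+\gamma\T_mW_m(s,a)\}$.
\end{algorithmic}
\end{algorithm}

{\bf Halting at unknown pairs:} Following~\cite{morel}, we set $\hat P(\cdot|s,a)=\delta_\bot$ if $(s,a)\in\U$ or $s=\bot$. These pairs get radius $0$. Let $B(s,a)$ be the set of distributions on $S\cup\{\bot\}$ within total variation $\alpha(s,a)$ of $\hat P(\cdot|s,a)$, and let $\cP=\prod_{s,a}B(s,a)$.

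\begin{definition}[Minimax regret of an input]
$\displaystyle \Rs_\rho=\inf_\pi\max_{P\in\cP}\Reg_\rho(\pi,P)$.
\end{definition}

Every member of $\cP$ is compatible with the input. Hence no policy can guarantee regret below $\Rs_\rho$, even if it is told what the unknown pairs do.

{\bf Trimming the backup:} An error of size $\alpha$ can remove the best $\alpha$-fraction of the predicted outcomes, or the worst. We distrust both tails.

\begin{definition}[Trimmed backup]\label{def:trim}
Let $\alpha=\alpha(s,a)$, and let $q$ be the nondecreasing quantile function of $V(s')$ under $s'\sim\hat P(\cdot|s,a)$. The backup at level $m$ is
\[
\T_mV(s,a)=m+\int_0^{1-\alpha}(q(z)-m)_+\,dz-\int_\alpha^1(m-q(z))_+\,dz .
\]
\end{definition}

Thus outcomes above $m$ in the top tail, and outcomes below $m$ in the bottom tail, are replaced by $m$. Level $0$ gives the robust backup.

{\bf Planning:} For each $z$, the modified quantile is one of $q$, $\max(q,m)$, $\min(q,m)$ and $m$, with the choice depending only on $z$ and $\alpha$. So $\T_mV$ is monotone in $V$ and $m$, and is $1$-Lipschitz in $V$ for the supremum norm. By contraction, for $m\in[0,1]$ the equations
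\begin{equation}\label{eq:bellman}
W^\pi_m(s)=\E_{a\sim\pi(\cdot|s)}\big[r+\gamma\T_mW^\pi_m\big](s,a),\qquad
W_m(s)=\max_a\big[r+\gamma\T_mW_m\big](s,a)
\end{equation}
have unique solutions, with values in $[0,1]$. The greedy policy maximizes $W_m^\pi$ at all states at once, so it needs no estimate of $\rho$.

\subsection{Theoretical Results}\label{ssec:theory}

We use the measure of support mismatch introduced in~\cite{morel}. All proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[Hitting time]
Let $T^\pi_\U$ be the first time $t\ge0$ with $(s_t,a_t)\in\U$ when $\pi$ runs in $P$ from $\rho$, or $\infty$ if there is none. We write $\eta^\pi=\E[\gamma^{T^\pi_\U}]$.
\end{definition}

\begin{theorem}[Policy value with trimming]\label{thm:value}
For every level $m\in[0,1]$, compatible environment $P$ and policy $\pi$,
\[
J_\rho(\pi,P)-(1-m)\beta(1-\eta^\pi)-\gamma\eta^\pi\ \le\ W^\pi_m(\rho)\ \le\ J_\rho(\pi,P)+m\beta .
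\]
Evaluating $W^\pi_m$ at an estimate $\hat\rho$ adds at most $D_{TV}(\rho,\hat\rho)$ to each error.
\end{theorem}

\begin{corollary}\label{cor:subopt}
Suppose $\po$ maximizes $W^\pi_m(\rho)$ up to $\epsilon_\pi$. Then, for every compatible $P$ and every $\pi$,
\[
J_\rho(\pi,P)-J_\rho(\po,P)\le\epsilon_\pi+(1-\eta^\pi)\beta+\gamma\eta^\pi+m\beta\eta^\pi\le\epsilon_\pi+\beta+\gamma\eta^\pi .
\]
\end{corollary}

At $m=1/2$, the model-error term on each side of Theorem~\ref{thm:value} is at most $x/(2+2x)$. It is $x/2$ in Theorem~1 of~\cite{morel} and $x/(2+x)$ in~\cite{lp}. The last bound is tight for evaluation in $\hat P$, and we go below it by using a different estimate.

The final bound in Corollary~\ref{cor:subopt} does not depend on $m$. We can therefore choose the level to obtain a much stronger property. Define
\[
\bar v=\max_{P\in\cP}\max_sV^*_P(s),\qquad \kappa=\frac{\bar v}{\max_sW_0(s)} .
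\]
The number $\kappa$ compares the largest possible value with the largest guaranteed value. Both maxima range over all states, whether or not the model can reach them.

\begin{theorem}[Upper bound for each input]\label{thm:main}
For arbitrary radii and every $\rho$, the output of Algorithm~\ref{alg} satisfies
\[
\max_{P\in\cP}\Reg_\rho(\po,P)\le C\kappa^4\,\Rs_\rho,\qquad C=1.4\cdot10^5 .
\]
Consequently, for every compatible environment $P$ and every policy $\pi$,
\[
J_\rho(\pi,P)-J_\rho(\po,P)\le C\kappa^4\,\Rs_\rho+\gamma\eta^\pi .
\]
Moreover, $1\le\kappa\le1+x$.
\end{theorem}

If $x\le1$ then $\kappa\le2$, and \eqref{eq:new} follows. If some state of maximal reward is known exactly to be absorbing, as in a goal-reaching task, then $\kappa=1$ however large the other radii are. In every case, if some policy is optimal from $\rho$ throughout $\cP$, then so is $\po$.

One may also treat the unknown pairs as known with radius $1$. The hitting-time term then disappears, and $\Rs_\rho$ becomes the minimax regret over all compatible environments. The theorem applies with the value of $\kappa$ for that input.

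We have not optimized $C$. The next result gives a small ratio at first order in $x$, against a larger class of competitors.

\begin{lemma}[First-order ratio]\label{lem:three}
Suppose a randomized algorithm, which may output history-dependent policies, has expected regret at most $\varepsilon$ from $\rho$ in every $P\in\cP$. Then the output of Algorithm~\ref{alg} satisfies
\[
\max_{P\in\cP}\Reg_\rho(\po,P)\le(3+4x)\,\varepsilon+2x^2 .
\]
\end{lemma}

Finally, the worst-case bound is sharp, including its constants.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\gamma\in(0,1)$, $\alpha\in[0,1/2]$, $\eta\in[0,1]$ and $k\ge2$. There are an initial distribution and an input with two states besides $\bot$, $k$ actions and constant radius $\alpha$ with the following property. For every randomized algorithm, some compatible environment has an optimal policy $\pi^*$ with $\eta^{\pi^*}=\eta$ and causes expected regret at least
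\[
(1-1/k)\,\big[(1-\eta)\beta+\gamma\eta\big].
\]
\end{proposition}

Let $k\to\infty$ and compare with Corollary~\ref{cor:subopt} at $m=0$. The worst-case regret is exactly $(1-\eta)\beta+\gamma\eta$, and every level attains it when $\eta=0$ or $\alpha=0$. In the construction, the discounted visitation of $\U$ by $\pi^*$ is $\epsilon=(1-\gamma)\eta$. For $\alpha=0$, the lower bound in the units of~\cite{morel} is thus $2(1-1/k)\gamma R_{\max}\epsilon/(1-\gamma)^2$, without the logarithmic loss of their Proposition~4.

\subsection{Practical Implementation of Trimmed Planning}

{\bf Cost:} After one sort of $V$, each backup takes $O(|S|)$ operations. A sweep of value iteration therefore costs $O(|S|^2|A|)$, as it does in an ordinary MDP.

{\bf Finite precision:} The proof of the ratio in Theorem~\ref{thm:main} allows any nonnegative reward that vanishes at $\bot$, and any level with $0<2m\le\max_sW_m(s)$. The ratio is then $C(\bar v/2m)^4$. Run $n$ sweeps for $W_0$, starting from $0$. This gives a level between $1-\gamma^n$ and $1$ times the exact one.

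Next run $n$ sweeps for $W_m$, starting from the indicator of $S$. The iterates decrease. The iterate $W^{(n)}$ solves \eqref{eq:bellman} exactly for the reward $r+W^{(n)}-W^{(n+1)}$, with the same greedy actions. This reward raises all values by between $0$ and $\epsilon_n=\gamma^n/(1-\gamma)$. The greedy policy for $W^{(n)}$ therefore has regret at most
\[
C\Big(\frac{\bar v+\epsilon_n}{2m}\Big)^4(\Rs_\rho+\epsilon_n)+\epsilon_n\qquad\text{throughout }\cP .
\]

\section{Comparison with Pessimistic Planning}\label{sec:example}

Could a better analysis give Theorem~\ref{thm:main} for the existing planners? A small example shows that it could not.

\begin{proposition}[Importance of trimming]\label{prop:sep}
Let $\gamma\in(0,1)$, $\alpha\in(0,1/2]$ and $0<\delta\le1-\gamma$. There are an initial distribution and an input with constant radius $\alpha$ for which $\Rs_\rho\le\delta$, and for which the following holds in some $P\in\cP$. The optimal policy of the $(\alpha,R_{\max})$-pessimistic MDP of~\cite{morel} and the robust policy both lose $x/(2+x)-\delta$ to a policy that never visits $\U$.
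\end{proposition}

In the example, one action pays a tiny reward and halts. The other appears worthless in the model, so model error can only help it. Both planners take the tiny reward. The example also shows that neither of them satisfies Lemma~\ref{lem:three} for small $x$.

\section{Conclusions}\label{sec:discussion}

Trimming both tails of the Bellman backup preserves the hitting-time guarantee of MOReL and gives the exact worst-case model-error term. It also brings that term within a constant factor of the minimax regret of each input, throughout the range in which the original theorem is informative.

Three questions remain open. We do not know the best ratio, or whether another efficient planner can avoid the dependence on $\kappa$. Against history-dependent policies and randomized algorithms, our guarantee retains an additive $2x^2$. Finally, the benchmark $\Rs_\rho$ allows model error to end an episode, and the proof uses this. It does not cover the smaller benchmark obtained when such an outcome is known to be impossible.

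\appendix
\section{Theoretical Results: Proofs for Sections~\ref{ssec:theory} and~\ref{sec:example}}\label{app:proofs}

We begin with three properties of a single backup. Fix a pair $(s,a)$ and omit it from the notation. A \emph{core} is a measure $K$ with $0\le K\le\hat P$ and total mass $1-\alpha$.

The ball $B$ consists exactly of the measures $K+\alpha\nu$, with $K$ a core and $\nu$ a probability distribution. Indeed, $p\in B$ if and only if $p\wedge\hat P$ has mass at least $1-\alpha$. For nondecreasing $f$, every core satisfies
\begin{equation}\label{eq:core}
\int_0^{1-\alpha}f(q)\ \le\ Kf(V)\ \le\ \int_\alpha^1f(q).
\end{equation}
The two bounds are attained by keeping the lowest and the highest values of $V$, respectively.

\begin{lemma}[One trimmed backup]\label{lem:step}
Let $V$ be bounded, $y=\T_mV$ and $p\in B$.
\begin{enumerate}[label=(\alph*)]
\item There is a core $K$ with $y=KV+\alpha m$.
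\item $(y-pV)_+\le\min(y,m)-p\min(V,m)$.
\item Let $V$ and $V'$ take values in $[0,1]$, let $m\in[0,1]$, and put $\mu=\min(2\alpha,1)$.

If $V'\le V+u$ with $0\le u\le1-m$, then $pV'-y\le u+\mu(1-m-u)$.

If $V'\ge V-u$ with $0\le u\le m$, then $y-pV'\le u+\mu(m-u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $q$ is nondecreasing,
\begin{align*}
y-\alpha m-\int_0^{1-\alpha}q&=\int_0^{1-\alpha}(m-q)_+-\int_\alpha^1(m-q)_+\ge0,\\
\int_\alpha^1q+\alpha m-y&=\int_\alpha^1(q-m)_+-\int_0^{1-\alpha}(q-m)_+\ge0.
\end{align*}
So a mixture of the two extreme cores has $KV=y-\alpha m$.

(b) Because $p$ dominates a core, \eqref{eq:core} gives
\[
p(V-m)_+\ge\int_0^{1-\alpha}(q-m)_+\ge(y-m)_+,\qquad
p(m-V)_+\ge\int_\alpha^1(m-q)_+\ge(m-y)_+ .
\]
The right side of (b) equals $p(m-V)_+-(m-y)_+$, which is nonnegative. It exceeds $y-pV$ by $p(V-m)_+-(y-m)_+$, which is also nonnegative.

(c) For the first claim, \eqref{eq:core} gives $pV'\le\alpha+\int_\alpha^1\min(1,q+u)$. If $\alpha\le1/2$, then
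\[
y=\int_0^\alpha\max(q,m)+\int_\alpha^{1-\alpha}q+\int_{1-\alpha}^1\min(q,m).
\]
The three intervals contribute at most $\alpha(1-m)$, $(1-2\alpha)u$ and $\alpha(1-m)$ to $pV'-y$. If $\alpha>1/2$, use $y\ge m-\int_\alpha^1(m-q)_+$ and $\min(1,q+u)+(m-q)_+\le1$ to get $pV'-y\le1-m$. The second claim follows from the first because $\T_{1-m}(1-V)=1-\T_mV$.
\end{proof}

For a fixed policy $\pi$ and a function $z$ on pairs, we write $\Pi z(s)=\E_{a\sim\pi(\cdot|s)}z(s,a)$.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $V=V^\pi_P$ and $\mu=\min(2\am,1)$. The definition of $\beta$ gives $\gamma(\beta+\mu(1-\beta))=\beta$. We treat the pairs at $\bot$ as known.

For the upper bound, put $u=m\beta$ and $F=\min(1,V+u)$. At a known pair, Lemma~\ref{lem:step}(c) gives
\[
\gamma\T_mF\le\gamma PV+\gamma\big(u+\mu(m-u)\big)=\gamma PV+u .
\]
At an unknown pair, $\gamma\T_mF=\gamma u\le\gamma PV+u$. Also $r+\gamma\T_mF\le1$. Hence $\Pi(r+\gamma\T_mF)\le F$. Iterating this monotone contraction gives $W^\pi_m\le F$.

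For the lower bound, put $u=(1-m)\beta\le\gamma$ and
\[
h(s)=(\gamma-u)\,\E[\gamma^{T^\pi_\U}\mid s_0=s],\qquad F=(V-u-h)_+ .
\]
At a known pair, apply Lemma~\ref{lem:step}(c) to $(V-h)_+\le F+u$. This gives
\[
r+\gamma\T_mF\ge r+\gamma PV-u-\gamma Ph .
\]
At an unknown pair,
\[
r+\gamma\T_mF\ge r\ge r+\gamma PV-u-(\gamma-u).
\]
Now $h=\Pi\big((\gamma-u)1_\U+1_{\U^c}\gamma Ph\big)$, so $\Pi(r+\gamma\T_mF)\ge V-u-h$. The left side is also nonnegative, and is therefore at least $F$. Hence $W^\pi_m\ge F$.

Integrate both bounds against $\rho$. The statement about $\hat\rho$ holds because $W^\pi_m$ takes values in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subopt}]
Combine the lower bound of Theorem~\ref{thm:value} for $\pi$, the inequality $W^\pi_m(\rho)\le W^{\po}_m(\rho)+\epsilon_\pi$, and the upper bound for $\po$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
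Suppose a policy $\pi$ beats $\po$ in some environment. We will reflect the values of that environment through $W_m$ and show that $\pi$ has comparable regret in another member of $\cP$.

\medskip\noindent{\bf Step 0: preliminaries.}
Lemma~\ref{lem:step}(a) at level $0$ gives a kernel $P^0\in\cP$, with rows of the form $K+\alpha\delta_\bot$, such that $W_0=V^*_{P^0}$. Thus $\kappa\ge1$. Trajectories in any $P\in\cP$ and in $P^0$ can be coupled to separate with probability at most $\mu=\min(2\am,1)$ per step. The expected discount at separation is at most $\gamma\mu/(1-\gamma+\gamma\mu)=\beta$. So $V^*_P\le W_0+\beta\bar v$, and $\kappa\le1/(1-\beta)\le1+x$.

Write $W=W_m$ and $y=\T_mW$. The function
\[
g(s,a)=W(s)-r(s,a)-\gamma y(s,a)
\]
is nonnegative and vanishes on the actions of $\po$. Let $s_+$ maximize $W$, and let $w=W(s_+)$. Monotonicity in the level gives $w\ge2m$. For each pair, fix a core $K$ with
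\begin{equation}\label{eq:K}
y=KW+\alpha m .
\end{equation}
The kernel $K+\alpha\big(\frac mw\delta_{s_+}+(1-\frac mw)\delta_\bot\big)$ lies in $\cP$ and has optimal value $W$. Hence $w\le\bar v$.

Divide the rewards by $\bar v$. This rescales $m$, all values and all regrets by the same factor. From now on, $W$ and all values in $\cP$ lie in $[0,1]$, and $m=1/(2\kappa)\le1/2$.

Fix a policy $\pi$, and let $\varepsilon=\max_{P'\in\cP}\Reg_\rho(\pi,P')$. Fix also $P\in\cP$. We will prove
\begin{equation}\label{eq:goal}
f:=J_\rho(\pi,P)-J_\rho(\po,P)\le8296\,\varepsilon/m^4 .
\end{equation}

For a kernel $N$ whose rows have mass at most one, let $G_Nz=\sum_{t\ge0}(\gamma\Pi N)^t\Pi z$. This is the unique solution of $F=\Pi(z+\gamma NF)$. It is monotone in $z$, and $F\ge\Pi(z+\gamma NF)$ implies $F\ge G_Nz$. Write $G=G_K$. Then
\begin{equation}\label{eq:resolvent}
F=G_Nz\quad\Longrightarrow\quad F=G\big(z+\gamma(N-K)F\big).
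\end{equation}
Put $\ell=G(\gamma\alpha)$ and $\ell_0=\ell(\rho)$. This is the discounted probability that $\pi$ leaves the cores. Since $G(1-\gamma+\gamma\alpha)=1$, we have $0\le\ell\le1$.

Each row of $P$ has the form $K'+\alpha\nu$, so $P-K=\alpha\nu+(\hat P-K)-(\hat P-K')$. Each of these three measures has mass $\alpha$. Therefore
\begin{equation}\label{eq:PK}
-\alpha\le(P-K)F\le2\alpha\ \text{ if }0\le F\le1,\qquad |(P-K)F|\le3\alpha\ \text{ if }|F|\le1 .
\end{equation}

\medskip\noindent{\bf Step 1: two families of environments.}
Let $V=V^{\po}_P$, $\adv=r+\gamma PV-V$ and $c=m/8$. For $\sigma\in\{+1,-1\}$, define
\[
V^\sigma=W-\sigma c(V-W),\qquad y^\sigma=y-\sigma c(PV-y),
\]
\[
B^\sigma(s,a)=\{p\in B(s,a):\ pV^\sigma=y^\sigma(s,a)\}.
\]
The function
\[
b^\sigma:=V^\sigma-r-\gamma y^\sigma=(1+\sigma c)g+\sigma c\,\adv
\]
vanishes on the actions of $\po$. So every kernel $P'$ with rows in $B^\sigma$ satisfies
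\begin{equation}\label{eq:family}
V^{\po}_{P'}=V^\sigma,\qquad G_{P'}b^\sigma=V^{\po}_{P'}-V^\pi_{P'},\qquad (G_{P'}b^\sigma)(\rho)\le\varepsilon .
\end{equation}

We now exhibit members of $B^\sigma$. By \eqref{eq:K} and \eqref{eq:PK},
\begin{equation}\label{eq:tau}
y^\sigma-KV^\sigma=\alpha m+\sigma c\big(\alpha m-(P-K)V\big)=\alpha\tau^\sigma
\quad\text{for some }\tau^\sigma\in\Big[\frac{3m}4,\frac{5m}4\Big].
\end{equation}
We also have $V^\sigma(\bot)=0$, $-1/16\le V^\sigma\le17/16$ and $V^\sigma(s_+)\ge15m/8$. For any state $s^*$ and $\theta\in\{0,m/2\}$, consider the row
\begin{equation}\label{eq:rows}
K+\alpha\big(\theta\delta_{s^*}+\lambda\delta_{s_+}+(1-\theta-\lambda)\delta_\bot\big),\qquad
\lambda=\frac{\tau^\sigma-\theta V^\sigma(s^*)}{V^\sigma(s_+)} .
\end{equation}
If $\theta=0$, then $2m/3\le\lambda\le2/3$. If $\theta=m/2\le1/4$, then $0\le\lambda\le41/60<3/4$. In both cases the weights are nonnegative, and \eqref{eq:tau} shows that the row lies in $B^\sigma$.

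\medskip\noindent{\bf Step 2: control at the best state.}
Let $P^\sigma$ have the rows \eqref{eq:rows} with $\theta=0$. Set
\[
\varphi^\sigma=G_{P^\sigma}b^\sigma,\qquad L^\sigma=Gb^\sigma,\qquad k^\sigma=G(\gamma\alpha\lambda).
\]
Since $\varphi^\sigma(\bot)=0$, \eqref{eq:resolvent} and the definitions give
\begin{equation}\label{eq:renewal}
\varphi^\sigma=L^\sigma+k^\sigma\varphi^\sigma(s_+),\qquad
\tfrac{2m}3\ell\le k^\sigma\le\tfrac23\ell,\qquad L^++L^-=2Gg\ge0 .
\end{equation}

The regret function $e=V^*_{P^\sigma}-V^\pi_{P^\sigma}$ is at least $\max(\varphi^\sigma,0)$ and vanishes at $\bot$. It equals $G_{P^\sigma}z$ for the nonnegative function $z=V^*_{P^\sigma}-r-\gamma P^\sigma V^*_{P^\sigma}$. By \eqref{eq:resolvent},
\[
\varepsilon\ge e(\rho)\ge k^\sigma(\rho)\,e(s_+)\ge\tfrac{2m}3\,\ell_0\,e(s_+).
\]
Put $\xi=\varepsilon/m$, so that $\varepsilon\le\xi/2$. We have shown that $\ell_0\varphi^\sigma(s_+)\le\frac32\xi$.

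By \eqref{eq:renewal}, $L^\sigma(s_+)=(1-k^\sigma(s_+))\varphi^\sigma(s_+)$, and the first factor lies in $[1/3,1]$. Hence $\ell_0L^\sigma(s_+)\le\frac32\xi$ for both signs. Since $L^++L^-\ge0$, also $\ell_0L^\sigma(s_+)\ge-\frac32\xi$. It follows that
\begin{equation}\label{eq:top}
\ell_0\,\varphi^\sigma(s_+)\ge-\tfrac92\xi .
\end{equation}
Next, \eqref{eq:family}, \eqref{eq:renewal} and \eqref{eq:top} give $L^\sigma(\rho)\le\varepsilon+\frac23\cdot\frac92\xi\le\frac72\xi$. Using $L^++L^-\ge0$ again,
\begin{equation}\label{eq:L}
|L^\sigma(\rho)|\le\tfrac72\xi .
\end{equation}

\medskip\noindent{\bf Step 3: control at all states.}
The sets $B^\sigma(s,a)$ are nonempty and compact. Let $\psi^\sigma$ be the unique solution of
\begin{equation}\label{eq:psi}
\psi^\sigma=\Pi\Big(b^\sigma+\gamma\max_{p\in B^\sigma}p\,\psi^\sigma\Big).
\end{equation}
Choosing a maximizer at each pair gives one kernel $P'$ with $\psi^\sigma=G_{P'}b^\sigma$. By \eqref{eq:family}, $\psi^\sigma(\rho)\le\varepsilon$ and $\psi^\sigma(\bot)=0$. Using the rows of $P^\sigma$ in \eqref{eq:psi} shows that $\psi^\sigma\ge\varphi^\sigma$.

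Now use the rows \eqref{eq:rows} with $\theta=m/2$ and with $s^*$ a maximizer of $\psi^\sigma$. This gives
\[
\varepsilon\ge\psi^\sigma(\rho)\ge L^\sigma(\rho)+\tfrac m2\,\ell_0\max_s\psi^\sigma(s)+G(\gamma\alpha\lambda)(\rho)\,\psi^\sigma(s_+).
\]
The coefficient of $\psi^\sigma(s_+)$ lies in $[0,\ell_0]$, so the last term is at least $-\frac92\xi$ by \eqref{eq:top}. With \eqref{eq:L}, we obtain
\[
\ell_0\max_s\psi^\sigma(s)\le\tfrac2m\big(\tfrac12+\tfrac72+\tfrac92\big)\xi=17\xi/m .
\]
For a lower bound, \eqref{eq:renewal} gives
\[
\psi^+\ge\varphi^+\ge-\varphi^-+k^+\varphi^+(s_+)+k^-\varphi^-(s_+).
\]
Since $\varphi^-\le\psi^-$ and $0\le k^\sigma\le2/3$, we get $\ell_0\psi^+\ge-17\xi/m-6\xi\ge-20\xi/m$. Thus $\Delta=\max_s\psi^+(s)-\min_s\psi^+(s)$ satisfies
\begin{equation}\label{eq:span}
\ell_0\,\Delta\le37\,\varepsilon/m^2 .
\end{equation}

\medskip\noindent{\bf Step 4: the total drift of $W$ is bounded.}
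Let $\zeta=PW-y$ and $\Gamma=(G_Pg)(\rho)\ge0$. We claim that
\begin{equation}\label{eq:drift}
G_P(\gamma|\zeta|)(\rho)\le7\ell_0+\Gamma .
\end{equation}
This bound has no horizon factor, even if the radii along a trajectory have a large sum. The reason is that trimming makes $\gamma^t\min(W(s_t),m)$ a supermartingale in every environment of $\cP$.

Let $\Phi=\min(W,m)$ and $\zeta_-=(-\zeta)_+$. Rewards are nonnegative, so $W(s)\ge\gamma y(s,a)$ for every action. Hence $\Phi(s)\ge\gamma\min(y(s,a),m)$, and Lemma~\ref{lem:step}(b) gives $\gamma\zeta_-\le\Phi-\gamma P\Phi$. Therefore $Z=G_P(\gamma\zeta_-)$ satisfies $0\le Z\le\Phi\le1/2$.

By \eqref{eq:K} and \eqref{eq:PK}, $\zeta=(P-K)W-\alpha m\ge-\frac32\alpha$ and $(P-K)Z\le\alpha$. So \eqref{eq:resolvent} gives $Z\le\frac52\ell$. The Bellman equation for $V^\pi_P$ yields the two identities
\[
G_P(\gamma\zeta-g)=V^\pi_P-W=G\big(\gamma(P-K)V^\pi_P-\gamma\alpha m-g\big),
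\]
and the right side is at most $2\ell$ by \eqref{eq:PK}. Since $|\zeta|=\zeta+2\zeta_-$, the claim follows.

\medskip\noindent{\bf Step 5: returning to $P$.}
At each pair there is a row $p\in B^+$ with
\begin{equation}\label{eq:near}
D_{TV}(p,P)\le4|\zeta|/m .
\end{equation}
To see this, note that $PV^+-y^+=(1+c)\zeta$. If $\zeta=0$, which includes the case $\alpha=0$, take $p=P$. Otherwise let $p'=K+\alpha\delta_\bot$ if $\zeta>0$, and $p'=K+\alpha\delta_{s_+}$ if $\zeta<0$. By \eqref{eq:tau}, $p'V^+-y^+$ has the sign opposite to $\zeta$ and absolute value at least $5m\alpha/8$. So $p=(1-\omega)P+\omega p'$ lies in $B^+$ for some $\omega\in[0,1]$ with
\[
\omega\le\frac{(1+c)|\zeta|}{5m\alpha/8}\le\frac{2|\zeta|}{m\alpha}.
\]
As $D_{TV}(p',P)\le2\alpha$, this proves \eqref{eq:near}.

Inserting these rows in \eqref{eq:psi} gives $\psi^+\ge\Pi\big(b^+-4\gamma|\zeta|\Delta/m+\gamma P\psi^+\big)$. Since $G_P\adv=V^\pi_P-V$, we have $(G_Pb^+)(\rho)=(1+c)\Gamma+cf$. With \eqref{eq:drift},
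\[
\varepsilon\ge\psi^+(\rho)\ge(1+c)\Gamma+cf-\frac{4\Delta}m\,(7\ell_0+\Gamma).
\]

Suppose $4\Delta\le m$. The terms in $\Gamma$ then have a nonnegative sum, and \eqref{eq:span} gives
\[
cf\le\varepsilon+28\cdot37\,\varepsilon/m^3\le1037\,\varepsilon/m^3 .
\]
This is \eqref{eq:goal}.

Suppose instead that $4\Delta>m$. Then \eqref{eq:span} gives $\ell_0\le148\varepsilon/m^3$. Apply \eqref{eq:resolvent} and \eqref{eq:PK} to $G_P\adv$, which is bounded by $1$ in absolute value. Using $c\,\adv\le b^+$ and \eqref{eq:L},
\[
f\le(G\,\adv)(\rho)+3\ell_0\le L^+(\rho)/c+3\ell_0\le28\,\varepsilon/m^2+444\,\varepsilon/m^3 .
\]
This also implies \eqref{eq:goal}.

\medskip\noindent{\bf Conclusion.}
We have
\[
\Reg_\rho(\po,P)=\Reg_\rho(\pi,P)+f\le8300\,\varepsilon/m^4=132800\,\kappa^4\varepsilon .
\]
Maximize over $P$ and take the infimum over $\pi$. This proves the first assertion.

For the second, return to the original scale. Let $P$ be compatible, and let $P_p\in\cP$ be $P$ with its unknown pairs redirected to $\bot$. As in~\cite{morel}, couple the two trajectories up to and including time $T^\pi_\U$. The later rewards total at most $\gamma^{T^\pi_\U+1}$ in $P$, and zero in $P_p$. Hence every policy satisfies $J_\rho(\pi,P)-\gamma\eta^\pi\le J_\rho(\pi,P_p)\le J_\rho(\pi,P)$, and so
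\[
J_\rho(\pi,P)-J_\rho(\po,P)\le\Reg_\rho(\po,P_p)+\gamma\eta^\pi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Use $W$, $y$, $g$, $K$, $s_+$ and $w$ from Step~0, without rescaling. Since $2m\le w\le\bar v\le2m(1+x)$, we have $m\le w-m\le(1+2x)m$.

Fix $P\in\cP$ and let $\zeta=PW-y$. Lemma~\ref{lem:step}(c), applied to $W/w$ at level $m/w$ with $u=0$, gives
\[
-2\alpha m\le\zeta\le2\alpha(w-m).
\]
With $c=1/(2+4x)$, it follows that $|c\zeta|\le\alpha m$. By \eqref{eq:K}, mixtures $p$ of $K+\alpha\delta_\bot$ and $K+\alpha\delta_{s_+}$ realize every value of $pW-y$ in $[-\alpha m,\alpha m]$. So some $P'\in\cP$ has $P'W-y=-c\zeta$.

For any history-dependent policy $\pi$, telescoping gives
\begin{align*}
J_\rho(\pi,P)-W(\rho)&=\E^{\pi}_{P}\sum_t\gamma^t(\gamma\zeta-g)(s_t,a_t),\\
J_\rho(\pi,P')-W(\rho)&=\E^{\pi}_{P'}\sum_t\gamma^t(-c\gamma\zeta-g)(s_t,a_t).
\end{align*}
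The laws of $(s_t,a_t)$ under $P$ and $P'$ differ by at most $2\am t$ in total variation. The range of $\gamma\zeta$ lies in an interval of length $2\gamma\am$. Hence the two expectations of $\sum_t\gamma^{t+1}\zeta(s_t,a_t)$ differ by at most $4\gamma\am^2\sum_tt\gamma^t=x^2$. Consequently,
\[
J_\rho(\pi,P)+c^{-1}J_\rho(\pi,P')-(1+c^{-1})W(\rho)
\]
is at most $x^2$ for every $\pi$, because $g\ge0$. It is at least $-x^2$ for $\po$, along which $g=0$. Subtracting gives
\[
\Reg_\rho(\po,P)\le\Reg_\rho(\pi,P)+(2+4x)\Reg_\rho(\pi,P')+2x^2 .
\]
The kernel $P'$ does not depend on $\pi$, so we may average over the algorithm's randomness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take states $s_1$ and $s_2$, with $\rho(s_1)=1-\eta$ and $\rho(s_2)=\eta$. Every action at $s_1$ is known and pays $1-\gamma$. Under $\hat P$ it moves to $\bot$ with probability $\alpha$ and otherwise stays at $s_1$. Every action at $s_2$ is unknown and pays $0$.

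For $i\in\{1,\dots,k\}$, define a compatible environment $P_i$ as follows. Action $i$ leads to $s_1$ from both states. At $s_1$, every other action moves to $\bot$ with probability $2\alpha$ and otherwise stays. At $s_2$, every other action moves to $\bot$. Always playing $i$ is optimal. It has values $1$ and $\gamma$ at the two states, and $\eta^{\pi^*}=\eta$.

For a policy $\pi$, let $p=1-\pi(i|s_1)$. Its value at $s_1$ is $1/(1+xp)$, so its regret there is $xp/(1+xp)\ge\beta p$. Its regret at $s_2$ is at least $\gamma(1-\pi(i|s_2))$. The input does not depend on $i$. Averaging over $i$ and over the algorithm's randomness gives the bound.

For $\alpha=0$, the bound also holds for algorithms that see a dataset. Add an action that behaves like the non-optimal ones in every $P_i$, and let the logging policy use only this action at $s_2$. The law of the data is then independent of $i$.
\end{proof}

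\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Take states $s_0$ and $s_1$, with $\rho(s_0)=1$, and two actions. Action $1$ is known with radius $\alpha$ and is a self-loop under $\hat P$. It pays $0$ at $s_0$ and $1-\gamma$ at $s_1$. Action $2$ is unknown. It pays $\delta$ at $s_0$ and $0$ at $s_1$.

Let $\pi_1$ always play action $1$. In any $P\in\cP$, another policy can be coupled with $\pi_1$ until it first plays action $2$. From then on it collects at most $\delta$. Hence $\Rs_\rho\le\delta$.

In the pessimistic MDP, $s_0$ has optimal value $\delta$, and action $1$ has value $\gamma\delta<\delta$ there. Its robust value is no larger. Both planners therefore choose action $2$ and earn $\delta$.

Now let $P\in\cP$ agree with $\hat P$, except that action $1$ moves from $s_0$ to $s_1$ with probability $\alpha$. The policy $\pi_1$ never visits $\U$, and
\[
J_\rho(\pi_1,P)=\frac{\gamma\alpha}{1-\gamma+\gamma\alpha}=\frac{x}{2+x}.\qedhere
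\]
\end{proof}

\end{document}
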